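# Exact Minimum Sum-of-Squared Error Clustering in Time Governed by the Split Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Peng and Xia proved that a cutting algorithm reaches a global minimum of the sum-of-squared error clustering problem in finitely many steps. For $n$ points in $\mathbb R^d$ and $k$ clusters, the standard bound for exact solution is $n^{O(kd)}$. We replace $d$ by an intrinsic quantity, the split dimension, which never exceeds $\pi d/2$ and can be bounded even for affinely independent points. Given rational data and an upper bound $m$ on this quantity, a randomized algorithm finds a global minimum in time $n^{O(km\log(km))}$, up to a polynomial in the input length. A second algorithm treats integer data of polynomial magnitude in any dimension. For fixed $k$ it is exponentially faster than $2^n$, provided that some slab of width $C\sigma/\sqrt n$ has a fixed fraction of the points on each side. Here $\sigma^2$ is the optimal mean squared error, and $C$ depends only on $k$ and the fraction.

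## 1 Introduction.

Minimum sum-of-squared error clustering (MSSC, or $k$-means) asks for $k$ centers that minimize the total squared distance from $n$ given points to their nearest centers. This paper is about finding a global minimum when the points have many coordinates.

Peng and Xia [12] treated MSSC as a concave program and proved that an adaptation of Tuy's cuts terminates at a global minimum. Their argument counts the assignments, so it gives only an exponential bound. They left open whether the structure of MSSC can reduce the complexity of their method. Several exact algorithms with better guarantees are known, but for $k\ge3$ they either rely on a low dimension or take time at least $2^n$.

### 1.1 Problem description.

Let $\mathbf a_1,\dots,\mathbf a_n\in\mathbb R^d$ and $k\ge2$. We assume that more than $k$ of the points are distinct, since otherwise the problem is trivial.

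**Centers and assignments.** For centers $\mathbf c=(\mathbf c_1,\dots,\mathbf c_k)$ and an assignment $y:[n]\to[k]$, put
$$
\operatorname{cost}(y,\mathbf c)=\sum_{i=1}^n\|\mathbf a_i-\mathbf c_{y(i)}\|^2,\qquad f(\mathbf c)=\min_y\operatorname{cost}(y,\mathbf c).
$$
The task is to find an assignment that attains $f^*=\min_{\mathbf c}f(\mathbf c)>0$.

**The split dimension.** For $W\subseteq[n]$ and $\mathbf z\in\mathbb R^d$, define
$$
M(W,\mathbf z)=\sum_{i\in W}\|\mathbf a_i-\mathbf z\|,
$$
$$
R(W,\mathbf z)=\max_{\|\mathbf u\|=1}\sum_{i\in W}|\mathbf u^T(\mathbf a_i-\mathbf z)|=\max_{\varepsilon_i=\pm1}\Big\|\sum_{i\in W}\varepsilon_i(\mathbf a_i-\mathbf z)\Big\|.
$$
Thus $R$ measures how far the best split of $W$ pulls its two parts apart. The *split dimension* of the data is the least $m$ such that
$$
M(W,\mathbf z)^2\le m\,R(W,\mathbf z)^2\qquad\text{for all }W\text{ and }\mathbf z. \tag{1}
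$$
It is at most $\min\{n,\pi d/2\}$, and it can be far smaller. It is $O(p)$ for points on the graph of a 1-Lipschitz map of $p$ variables, and $O(\log n)$ for data of bounded doubling dimension. Neither bound involves $d$; both are proved in §4.

### 1.2 Our algorithm.

Inaba, Katoh and Imai [9] solve MSSC in time $n^{O(kd)}$ by enumerating Voronoi partitions, and this remains the standard general bound [6]. Bai, Fomin and Xu [4] improve it in the plane. Ryner, Kronqvist and Karlsson [14] give a cutting plane method for small $k$ and $d$. For unrestricted $k$, Tan [15] obtains time $2^{o(n)}$ when $d=(\log n)^{o(1)}$, and Bai et al. [3] obtain $2^{\tilde O_d(n^{1-1/d})}$ for fixed $d$. Approximation schemes avoid exponential dependence on $d$ [11], but they do not find the exact optimum.

Our main result removes $d$ from the exponent of an exact algorithm.

**Theorem 1.** *Let the inner products $\mathbf a_i^T\mathbf a_l$ be rational, with total encoding length $L$. Suppose that an integer $m$ satisfying (1) is given.*

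1. *A randomized algorithm finds a global minimum with probability at least $1-2^{-n}$, in time $n^{O(km\log(km))}L^{O(1)}$.*
2. *A deterministic algorithm finds a global minimum in time $n^{O(km\log n)}L^{O(1)}$.*

*Both use polynomial space, and all hidden constants are absolute.*

For fixed $k$ and $m$ the first bound is polynomial, even when the points are affinely independent and the enumeration of [9] is exponential. We know of no earlier exact algorithm that is polynomial on this class. When $m$ is comparable to $d$, our exponent is worse than that of [9] by the factor $\log(km)$.

The exponent is close to the best one can expect. By [4], time $g(k,d)n^{o(kd)}L^{O(1)}$ for MSSC would give time $h(q)N^{o(q)}$ for multicolored clique with $N$ vertices and $q$ colors. Since $m=\lceil\pi d/2\rceil$ always satisfies (1), an exponent $o(km)$ would have the same consequence.

In unrestricted dimension, Aman, Karthik C. S. and Punna [1] note that subset convolution gives time about $2^n$ for small integer data. They improve this to $1.7297^n$ for $k=2$ and ask whether $2^n$ can be beaten in general. Our second result beats it under a condition on a single projection, with no assumption on the split dimension.

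**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let the coordinates be integers in $[-U,U]$, and let $0<\delta\le1/2$ be given. Put $\sigma^2=f^*/n$ and $C=C_0k^3\delta^{-2}\log^2(k/\delta)$. Suppose that some slab of width $C\sigma/\sqrt n$ has at least $\delta n$ points on each side. Then, without knowing the slab, a deterministic algorithm finds a global minimum in time*
$$
2^{(1-\delta/2)n}\,n^{O(k)}(dU)^{O(1)}.
$$

For fixed $k$, even the vertices of a regular simplex are halved by a slab of width about $2\sigma/\sqrt n$. The hypothesis asks for a constant factor more. We do not settle the question of [1] without it.

The proofs rest on an inequality that extends the one-point reassignment test of [12] to moves of many points. Several other ingredients have precedents.

- Approximating a sum by a few sampled terms is Maurey's method [13]. It is used for centroids in [9, 11].
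- Moving boundary points, or merging two clusters to free a center, is the exchange technique of [3, 15]. In particular, [3] shows in fixed dimension that few points lie near the boundary of an optimal cluster.
- Guessing a sample and then fixing the clearly placed points, as in Theorem 2, follows the approximation schemes of [2, 10].
- The ratio $M/R$ is classical in the theory of absolutely summing operators [7].

In §2 we study a global minimum and its neighborhood. In §3 we give the algorithms and prove the theorems. Bounds on the split dimension are in §4.

Vectors are written in bold, norms are Euclidean, $[n]=\{1,\dots,n\}$, and logarithms have base 2. A power of two may have a negative exponent.

## 2 Characteristics of a global minimum and its neighborhood.

For given centers $\mathbf c$, write
$$
\mathbf b_{ij}=\mathbf a_i-\mathbf c_j,\qquad \mathbf S_j(y)=\sum_{y(i)=j}\mathbf b_{ij},\qquad n_j(y)=|y^{-1}(j)|.
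$$

**Proposition 1.** *For all $\mathbf c$ and $y$, with empty clusters omitted from the sum,*
$$
\sum_j\frac{\|\mathbf S_j(y)\|^2}{n_j(y)}\le\operatorname{cost}(y,\mathbf c)-f^*. \tag{2}
$$

**Proof:** Moving each center to the centroid of its cluster lowers the cost by exactly the left side. The resulting cost is at least $f^*$. ∎

Fix a global minimum $(y^*,\mathbf c^*)$, with clusters $C_j^*$ of sizes $n_j$. Every point is assigned to a nearest center, and every center is the centroid of its cluster. No cluster is empty and no two centers coincide, since a redundant center could be moved onto a point of positive cost. Define
$$
\Delta_j=\min_{l\ne j}\|\mathbf c_j^*-\mathbf c_l^*\|,\qquad \Delta=\min_j\Delta_j,\qquad \|\mathbf c\|_*^2=\sum_jn_j\|\mathbf c_j\|^2 .
$$
The centroid property gives
$$
\operatorname{cost}(y^*,\mathbf c)=f^*+\|\mathbf c-\mathbf c^*\|_*^2. \tag{3}
$$

**Lemma 1.** *Let $\mathbf p_j$ be a point of $C_j^*$ nearest to $\mathbf c_j^*$.*

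1. *We have $\|\mathbf p-\mathbf c^*\|_*^2\le f^*$ and $\|\mathbf p_j-\mathbf c_j^*\|\le2\sqrt m\,\Delta_j$.*
2. *We have $f^*\le n^2\Delta^2$.*
3. *If $\|\mathbf c-\mathbf c^*\|_*<\Delta/(8n)$, then $y^*$ is the unique nearest-center assignment for $\mathbf c$.*

**Proof:** 1) The first bound follows by averaging over each cluster.

For the second, let $\mathbf u$ attain $R=R(C_j^*,\mathbf c_j^*)$, and let $F$ consist of the $i\in C_j^*$ with $\mathbf u^T(\mathbf a_i-\mathbf c_j^*)>0$. These positive terms sum to $R/2$. Reassign $C_j^*\setminus F$ to the nearest other center of $\mathbf c_j^*$. Each reassigned point adds a nonnegative cost, and reassigning all of $C_j^*$ would add $n_j\Delta_j^2$. So (2), applied at $\mathbf c^*$, gives $(R/2)^2/n_j\le n_j\Delta_j^2$. By (1), $M(C_j^*,\mathbf c_j^*)\le2\sqrt m\,n_j\Delta_j$, which proves the bound.

2) Take two centers at distance $\Delta$, and send the whole cluster of the first to the second. This adds at most $n\Delta^2$. Placing the freed center on $\mathbf a_i$ saves at least $\|\mathbf a_i-\mathbf c^*_{y^*(i)}\|^2$. Hence every point costs at most $n\Delta^2$ at the optimum.

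3) Let $y^*(i)=j\ne l$. Move $i$ alone to cluster $l$ and apply (2) at $\mathbf c^*$. Since $n_l+1\le n$,
$$
\|\mathbf a_i-\mathbf c_j^*\|^2\le(1-1/n)\|\mathbf a_i-\mathbf c_l^*\|^2.
$$
Also $\|\mathbf a_i-\mathbf c_l^*\|\ge\Delta/2$, so the two distances differ by at least $\Delta/(4n)$. Moving each center by less than $\Delta/(8n)$ preserves their order. ∎

For the rest of this section, let $\mathbf c$ satisfy $\|\mathbf c-\mathbf c^*\|_*\le r$. Define the *slacks*
$$
\mu_{ij}=\|\mathbf b_{ij}\|^2-\min_l\|\mathbf b_{il}\|^2\ge0,\qquad \mu(y)=\sum_i\mu_{i,y(i)}=\operatorname{cost}(y,\mathbf c)-f(\mathbf c).
$$

**Corollary 1.** *We have $\mu(y^*)\le r^2$, and every assignment $y$ satisfies*
$$
\sum_j\frac{\|\mathbf S_j(y)\|^2}{n_j(y)}\le r^2+\mu(y). \tag{4}
$$

**Proof:** By (3), $f^*\le f(\mathbf c)\le\operatorname{cost}(y^*,\mathbf c)\le f^*+r^2$. This gives the first claim, and (2) gives the second. ∎

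Let $x$ minimize $\operatorname{cost}(x,\mathbf c)$ among assignments with cluster sizes $n_1,\dots,n_k$. Then $\mu(x)\le\mu(y^*)\le r^2$. Let $E_j$ be the symmetric difference of $x^{-1}(j)$ and $C_j^*$. We next show that the points on which $x$ errs have small total length.

**Lemma 2.** $\displaystyle\sum_j M(E_j,\mathbf c_j)^2/n_j\le96\,mr^2.$

**Proof:** Call $y$ a *mixture* if $y(i)\in\{x(i),y^*(i)\}$ for all $i$. A mixture has $\mu(y)\le2r^2$ and $n_j(y)\le2n_j$. By (4),
$$
\sum_j\|\mathbf S_j(y)\|^2/n_j\le6r^2.
$$

Let $\mathbf u_j$ attain $R_j=R(E_j,\mathbf c_j)$, and put $Q^2=\sum_jR_j^2/n_j$. For signs $\varepsilon_1,\dots,\varepsilon_k$, define
$$
\alpha_{ij}=\varepsilon_j\frac{R_j}{n_j}\mathbf u_j^T\mathbf b_{ij},\qquad \phi(y)=\sum_i\alpha_{i,y(i)}=\sum_j\varepsilon_j\frac{R_j}{n_j}\mathbf u_j^T\mathbf S_j(y).
$$
The Cauchy–Schwarz inequality gives $|\phi(y)|\le\sqrt6\,rQ$ for every mixture. The labels of a mixture can be chosen independently, so
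$$
\sum_{x(i)\ne y^*(i)}|\alpha_{i,x(i)}-\alpha_{i,y^*(i)}|=\max\phi-\min\phi\le2\sqrt6\,rQ.
$$

Now average over independent uniform signs. Each summand on the left has mean at least $(|\alpha_{i,x(i)}|+|\alpha_{i,y^*(i)}|)/2$. A point with $x(i)\ne y^*(i)$ lies in exactly the two sets $E_{x(i)}$ and $E_{y^*(i)}$. The left side therefore has mean at least
$$
\frac12\sum_j\sum_{i\in E_j}|\alpha_{ij}|=\frac{Q^2}{2}.
$$
Hence $Q^2\le96r^2$, and (1) finishes the proof. ∎

The sets $E_j$ are unknown to the algorithm. To locate them, we use the slack incurred by moving a point into or out of cluster $j$:
$$
\nu_{ij}=\begin{cases}\mu_{ij}&x(i)\ne j,\\ \min_{l\ne j}\mu_{il}&x(i)=j,\end{cases}\qquad \nu_j(F)=\sum_{i\in F}\nu_{ij}.
$$
For $i\in E_j$ we have $\nu_{ij}\le\mu_{i,y^*(i)}$. Each point lies in at most two of the sets $E_j$, so
$$
\nu_j(E_j)\le r^2,\qquad \sum_j\nu_j(E_j)\le2r^2. \tag{5}
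$$
Once a center is accurate enough, the points that are cheap to move also have small total length.

**Lemma 3.** *Suppose that $r/\sqrt{n_j}\le\rho\le\Delta_j/(1024m)$, and that $\nu_{ij}\le24\rho\|\mathbf b_{ij}\|$ for all $i\in F$. Then $M(F,\mathbf c_j)\le335\,mn_j\rho$.*

**Proof:** Starting from $x$, move any subset of $F$ into or out of cluster $j$. A point that leaves goes to its nearest other center. The resulting $y$ has $\mu(y)\le r^2+\nu_j(F)$, so (4) gives
$$
\|\mathbf S_j(y)\|^2\le(n_j+|F|)(2r^2+\nu_j(F)).
$$
For a unit vector $\mathbf u$, the largest and smallest values of $\mathbf u^T\mathbf S_j(y)$ over these $y$ differ by $\sum_{i\in F}|\mathbf u^T\mathbf b_{ij}|$. Writing $M=M(F,\mathbf c_j)$ and using (1), we get
$$
M^2\le4m(n_j+|F|)(2r^2+\nu_j(F)). \tag{6}
$$

We have $\|\mathbf c_j-\mathbf c_j^*\|\le\rho<\Delta_j/4$. A point within $\Delta_j/4$ of $\mathbf c_j$ is thus at distance less than $\Delta_j/2$ from $\mathbf c_j^*$, and belongs to $C_j^*$. It follows that $|F|\le n_j+4M/\Delta_j$.

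Also $r^2\le n_j\rho^2$ and $\nu_j(F)\le24\rho M$. Substituting $M=n_j\rho X$ in (6) gives
$$
X^2\le4m\Big(2+\frac{4\rho X}{\Delta_j}\Big)(2+24X)\le\Big(8m+\frac X{64}\Big)(2+24X).
$$
If $X\ge1$, this implies $\frac58X^2\le209mX$. In all cases $X\le335m$. ∎

## 3 Exact algorithms for MSSC.

### 3.1 Basic ideas.

By Lemma 1, we can start at suitable data points and halve the distance to $\mathbf c^*$ only $O(\log n)$ times.

Each halving begins by moving the centers to the centroids of $x$. The remaining error of center $j$ is a signed sum over $E_j$. By Lemma 2, a sample of $O(m)$ of its terms approximates this sum well enough.

A blind guess of one such term succeeds with probability about $1/n$. Each center needs blind guesses in only $O(\log(km))$ iterations. Before those iterations, its starting position is already accurate enough. After them, Lemma 3 supplies a pool from which a useful term is drawn with probability $\Omega(1/(km))$.

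### 3.2 The algorithm for bounded split dimension.

By Proposition 2 below, we may assume $m\le n$. Set
$$
s=2^{16}m,\qquad T=\lceil\log(24n^2)\rceil,\qquad H=\lceil\log(2^{15}km^2)\rceil.
$$
One *trial* proceeds as follows.

**Initialization**

Choose independently and uniformly sizes $n_1,\dots,n_k\in[n]$, data points $\mathbf p_1,\dots,\mathbf p_k$, and starting times $t_1,\dots,t_k\in\{0,\dots,T\}$. Abandon the trial unless $\sum_jn_j=n$. Set $\mathbf c=\mathbf p$, and let $r$ be the power of two with $f(\mathbf p)\le r^2<4f(\mathbf p)$.

**Iteration $t=0,\dots,T-1$**

1. Compute $x$ by solving a transportation problem, and compute the numbers $\nu_{ij}$. Let $\rho_j$ be $r/\sqrt{n_j}$ rounded up to a power of two. Let $\ell_{ij}$ be $\|\mathbf b_{ij}\|$ rounded up to a power of two, with $\ell_{ij}=0$ if $\mathbf b_{ij}=\mathbf 0$.

2. Put each center $j$ in one of three states.
   - It is *idle* if $t<t_j$. An idle center does not move.
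   - It is *coarse* if $t_j\le t<t_j+H$. Its pool is $P_j=\{i:\ell_{ij}>0\}$, with the uniform distribution.
   - It is *fine* if $t\ge t_j+H$. Its pool is $P_j=\{i:\ell_{ij}>0,\ \nu_{ij}\le12\rho_j\ell_{ij}\}$, with probabilities proportional to $\ell_{ij}$.

3. For each center that is not idle, draw independently $i_1,\dots,i_s$ from its pool, uniform signs $\varepsilon_1,\dots,\varepsilon_s$, and a uniform integer $\gamma_j\in\{0,\dots,320km\}$. Put
$$
\mathbf v_j=\frac1s\sum_{h=1}^s\varepsilon_h\frac{\mathbf b_{i_hj}}{\ell_{i_hj}},\qquad g_j=\frac{\gamma_j\rho_j}{16k}.
$$
Take $\mathbf v_j=\mathbf 0$ if the pool is empty.

4. Replace each of these centers by $\mathbf c_j'=\mathbf c_j+\mathbf S_j(x)/n_j+g_j\mathbf v_j$, and halve $r$.

**Output** a nearest-center assignment for the final centers.

### 3.3 Convergence of the algorithm.

Call the initialization *correct* if three conditions hold:

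- The sizes are those of $y^*$.
- The points $\mathbf p_j$ are those of Lemma 1.
- Each $t_j$ is the first iteration in which $\rho_j<32km\Delta_j$, or is $T$ if there is none.

The number $\rho_j$ halves in each iteration. After a correct initialization, every fine center therefore has $\rho_j\le\Delta_j/(1024m)$. Note also that $r^2\le n_j\rho_j^2<4r^2$.

**Lemma 4.** *Suppose that the initialization is correct and that an iteration starts with $\|\mathbf c-\mathbf c^*\|_*\le r$. If $\kappa$ centers are coarse, then it ends with $\|\mathbf c'-\mathbf c^*\|_*\le r/2$ with probability at least*
$$
(2n)^{-s\kappa}(km)^{-O(km)}.
$$

**Proof:** 1) We first describe the desired random choices. Let $j$ be a center that is not idle. For $i\in E_j$, put $\chi_{ij}=1$ if $i\in C_j^*$ and $\chi_{ij}=-1$ otherwise. Define
$$
w_j=\sum_{i\in E_j\cap P_j}\ell_{ij},\qquad \bar{\mathbf v}_j=\frac1{w_j}\sum_{i\in E_j\cap P_j}\chi_{ij}\mathbf b_{ij},\qquad \mathbf e_j=\sum_{i\in E_j\setminus P_j}\chi_{ij}\mathbf b_{ij},
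$$
with $\bar{\mathbf v}_j=\mathbf 0$ if $w_j=0$. Then $\|\bar{\mathbf v}_j\|\le1$. Since $\mathbf c_j^*=\mathbf c_j+\mathbf S_j(y^*)/n_j$,
$$
\mathbf c_j'-\mathbf c_j^*=g_j(\mathbf v_j-\bar{\mathbf v}_j)+\Big(g_j-\frac{w_j}{n_j}\Big)\bar{\mathbf v}_j-\frac{\mathbf e_j}{n_j}. \tag{7}
$$
By Lemma 2,
$$
\sum_jw_j^2/n_j\le384\,mr^2. \tag{8}
$$
In particular $w_j/n_j\le20\sqrt m\,\rho_j$, so the integer $\gamma_j^*=\lfloor16kw_j/(n_j\rho_j)\rfloor$ is at most $320km$. Say that $j$ *succeeds* if $\gamma_j=\gamma_j^*$ and, in case $\gamma_j^*\ge1$, also $\|\mathbf v_j-\bar{\mathbf v}_j\|^2\le2/s$.

2) Suppose that all these centers succeed. By (8), the first terms of (7) satisfy
$$
\sum_jn_jg_j^2\|\mathbf v_j-\bar{\mathbf v}_j\|^2\le768\,mr^2/s\le r^2/64.
$$
The second terms satisfy
$$
\sum_jn_j(g_j-w_j/n_j)^2\|\bar{\mathbf v}_j\|^2\le\sum_j\frac{n_j\rho_j^2}{256k^2}\le r^2/64.
$$
A coarse center has $\mathbf e_j=\mathbf 0$. A fine center has $\|\mathbf e_j\|\le\nu_j(E_j)/(12\rho_j)$ by the definition of its pool. So (5) gives
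$$
\sum_j\frac{\|\mathbf e_j\|^2}{n_j}\le\sum_j\frac{\nu_j(E_j)^2}{144r^2}\le r^2/72.
$$
Finally, an idle center is still at $\mathbf p_j$ and has $\Delta_j\le\rho_j/(32km)$. By Lemma 1, the idle centers contribute at most
$$
\sum_j\frac{4mn_j\rho_j^2}{(32km)^2}\le r^2/64.
$$
Thus $\mathbf c'-\mathbf c^*$ is a sum of four terms, each of $\|\cdot\|_*$-norm at most $r/8$.

3) It remains to bound the probability of success. The choice $\gamma_j=\gamma_j^*$ has probability $1/(320km+1)$, and nothing more is needed if $\gamma_j^*=0$.

Let $\gamma_j^*\ge1$. Consider an ideal draw, which selects $i\in E_j\cap P_j$ with probability $\ell_{ij}/w_j$ and gives it the sign $\chi_{ij}$. The resulting vector $\chi_{ij}\mathbf b_{ij}/\ell_{ij}$ has norm at most 1 and mean $\bar{\mathbf v}_j$. For $s$ independent ideal draws, $\mathbb E\|\mathbf v_j-\bar{\mathbf v}_j\|^2\le1/s$. By Markov's inequality, the bound $2/s$ then holds with probability at least $1/2$.

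For a coarse center, it follows that at least one signed sequence meets the bound. That sequence is drawn with probability at least $(2n)^{-s}$.

For a fine center, Lemma 3 gives $\sum_{i\in P_j}\ell_{ij}\le670\,mn_j\rho_j$, while $w_j\ge n_j\rho_j/(16k)$. Each draw therefore lands in $E_j$ with the right sign with probability at least $1/(2^{15}km)$. Conditioned on this event for all $s$ draws, the draws are independent and ideal. So the bound holds with probability at least $\frac12(2^{15}km)^{-s}$.

The centers draw independently. Multiplying their probabilities proves the lemma. ∎

**Proof of Theorem 1:** The initialization is correct with probability at least $n^{-2k}(T+1)^{-k}$. In that case Lemma 1 and (3) give $f^*\le f(\mathbf p)\le2f^*$. The initial radius $r_0$ then satisfies
$$
\|\mathbf p-\mathbf c^*\|_*\le r_0<\sqrt{8f^*}\le\sqrt8\,n\Delta.
$$
If all $T$ iterations end as in Lemma 4, the final error is at most $r_0/(24n^2)<\Delta/(8n)$. By Lemma 1, the trial outputs $y^*$.

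Each center is coarse in at most $H$ iterations. A trial therefore outputs $y^*$ with probability at least
$$
n^{-2k}(T+1)^{-k}(2n)^{-skH}(km)^{-O(kmT)}=n^{-O(km\log(km))}. \tag{9}
$$
Repeat the trial $n$ times the reciprocal of this bound, and keep the assignment of least sum-of-squared error. The failure probability is at most $e^{-n}$.

A trial takes polynomial time. We store each center as a rational affine combination of the data points, with a common denominator, so only the given inner products are needed. One iteration multiplies the bit length of these coefficients by at most a constant and adds a polynomial in $L$. There are $O(\log n)$ iterations, so the length stays polynomial. Each random choice can be made with fair bits so that every outcome keeps at least half its stated probability. This costs a factor $2^{-O(ksT)}$, which (9) absorbs. Part 1 follows.

For part 2, make every center coarse in every iteration and enumerate all choices depth first. The proof of Lemma 4 uses no condition on $\Delta_j$ for coarse centers, so some branch outputs $y^*$. There are $n^{O(km)}$ choices in each of the $T$ iterations. ∎

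**Remark 1.** The bound (9) holds for every optimal assignment. Hence there are at most $n^{O(km\log(km))}$ global minima.

### 3.4 The algorithm for data with one wide projection.

Here one approximation of the centers is enough. Corollary 1 then breaks the problem into two smaller ones.

We use the following result of [5]. If two functions on the subsets of an $N$-element set take integer values in $[-B,B]$, their min-sum subset convolution can be computed in time $2^NB\,(N\log(2B))^{O(1)}$.

**Proof of Theorem 2:** Choose a rational $\eta$ within a factor 2 of $c_0\delta/(k\log(k/\delta))$, where $c_0$ is a sufficiently small absolute constant. Take $C_0$ large enough that $C>8k/\eta^2$. Put $q=\lceil\eta n\rceil$.

1) *Approximate centers.* For integer data, $1/2\le f^*\le4ndU^2$. We try all powers of two $\Phi$ from $1/2$ to $8ndU^2$, so we may assume $f^*\le\Phi<2f^*$. Put $r^2=\Phi/q\le2\sigma^2/\eta$.

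If each $\mathbf c_j$ is the mean of $q$ independent uniform points of $C_j^*$, then $\mathbb E\|\mathbf c-\mathbf c^*\|_*^2=f^*/q$. We enumerate all $k$-tuples of multisets of $q$ data points. One of them gives $\|\mathbf c-\mathbf c^*\|_*\le r$.

2) *Lists of labels.* Put $\tau=r^2/(\eta n)$ and $A_i=\{j:\mu_{ij}\le\tau\}$. Since $\mu(y^*)\le r^2$, at most $\eta n$ points have $y^*(i)\notin A_i$.

Let $\mathbf u$ be the unit normal of the slab, and let $G_j=\{i:j\in A_i,\ |A_i|\ge2\}$. Consider the assignments $y$ that send each $i\in G_j$ to some label in $A_i$, and every other point to a fixed nearest center. They satisfy $\mu(y)\le n\tau$, so (4) gives $\|\mathbf S_j(y)\|^2\le n(r^2+n\tau)$. Each point of $G_j$ can be put in or out of cluster $j$ independently. Comparing the extreme values of $\mathbf u^T\mathbf S_j(y)$, we obtain
$$
\sum_{i\in G_j}|\mathbf u^T\mathbf b_{ij}|\le2\sqrt{n(r^2+n\tau)}\le\frac{4\sigma\sqrt n}{\eta}.
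$$
Thus at most $\eta n$ points of $G_j$ have $|\mathbf u^T\mathbf b_{ij}|>h$, where $h=4\sigma/(\eta^2\sqrt n)$. Let $Z$ contain these points for all $j$, together with the points for which $y^*(i)\notin A_i$. Then $|Z|\le(k+1)\eta n$.

3) *Separation.* The slab is wider than $2kh$. It therefore contains a hyperplane $\mathbf u^T\mathbf z=\theta$ at distance more than $h$ from every $\mathbf c_j$. Let $J=\{j:\mathbf u^T\mathbf c_j<\theta\}$.

A point $i\notin Z$ with $|A_i|=1$ has a known label. A point $i\notin Z$ with $|A_i|\ge2$ lies on the same side of the hyperplane as every center in its list. These remaining points form two groups, with lists inside $J$ and inside $[k]\setminus J$ respectively. By hypothesis, each group has at most $(1-\delta)n$ points.

4) *Computation.* We enumerate $J$, the set $Z$, the labels on $Z$, and the cluster sizes $n_j$. These choices determine the labeled points and the two groups without reference to $\mathbf u$. We discard a choice unless it yields two groups as in step 3.

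Each group is then assigned optimally to its own clusters. For a subset $X$ of the group, give cluster $j$ the sum-of-squared error of $X$ together with the points already labeled $j$. Use a prohibitively large value if their total number is not $n_j$. After multiplication by $\prod_jn_j$, all values are integers of size at most $n^{O(k)}dU^2$. At most $k$ subset convolutions, followed by backtracking, solve both groups in time $2^{(1-\delta)n}n^{O(k)}(dU)^{O(1)}$.

Every output is a feasible assignment, and for the right choices the outputs are optimal. Apart from $\Phi$, the number of choices is at most
$$
\binom{n+q-1}{q}^{k}\,2^kn^k\sum_{t\le(k+1)\eta n}\binom nt k^t\le2^{O(k\eta\log(1/\eta))n}\,n^{O(k)}.
$$
For small enough $c_0$, this is at most $2^{\delta n/2}n^{O(k)}$. ∎

## 4 Examples.

We now bound the split dimension. A regular simplex with $N$ vertices among the data forces it to be at least $N-1$, as one sees by taking $\mathbf z$ at the center of the simplex. The next proposition gives upper bounds.

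**Proposition 2.** *Inequality (1) holds in each of the following cases.*

1. *Always, with $m=\min\{n,\pi d/2\}$.*
2. *With $m=13\operatorname{tr}P$, if $P$ is positive semidefinite and $(\mathbf a_i-\mathbf a_l)^TP(\mathbf a_i-\mathbf a_l)\ge\|\mathbf a_i-\mathbf a_l\|^2$ for all $i,l$.*
3. *With $m=64\lambda^3(\log n+2)$, if every ball in the metric space of the data is covered by $\lambda$ balls of half the radius.*

**Proof:** Fix $W$ and $\mathbf z$. Write $N=|W|$, $\mathbf b_i=\mathbf a_i-\mathbf z$, $M=M(W,\mathbf z)$ and $R=R(W,\mathbf z)$. For disjoint subsets $W_t$ of $W$, multiplying their best signed sums by independent random signs shows that
$$
R^2\ge\sum_tR(W_t,\mathbf z)^2. \tag{10}
$$

1) Applying (10) to singletons gives $R^2\ge M^2/n$. For a standard Gaussian vector $\mathbf g$,
$$
\sqrt{2/\pi}\,M=\mathbb E\sum_{i\in W}|\mathbf g^T\mathbf b_i|\le R\,\mathbb E\|\mathbf g\|\le R\sqrt d.
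$$

2) Let $\bar{\mathbf a}$ be the centroid of $W$, so that $N\|\bar{\mathbf a}-\mathbf z\|\le R$. Let $\mathbf g$ be a centered Gaussian vector with covariance $P$. Then
$$
\sum_{i\in W}\|\mathbf a_i-\bar{\mathbf a}\|\le\frac1N\sum_{i,l\in W}\|\mathbf b_i-\mathbf b_l\|\le\frac{\sqrt{\pi/2}}N\,\mathbb E\sum_{i,l\in W}|\mathbf g^T(\mathbf b_i-\mathbf b_l)|\le\sqrt{2\pi\operatorname{tr}P}\,R.
$$
So $M\le(1+\sqrt{2\pi\operatorname{tr}P})R$. The claim follows because $\operatorname{tr}P\ge1$.

3) The points with $\|\mathbf b_i\|>M/(2N)$ have total length at least $M/2$. They lie in at most $\log n+2$ shells of the form $\varrho\le\|\mathbf b_i\|<2\varrho$. Each shell lies in a ball of radius $4\varrho$ about any of its points, so it splits into at most $\lambda^3$ pieces of diameter at most $\varrho$.

Within a piece $W_t$,
$$
\mathbf b_i^T\mathbf b_l/\|\mathbf b_l\|\ge\|\mathbf b_l\|/2\ge\|\mathbf b_i\|/4.
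$$
Hence $R(W_t,\mathbf z)\ge M(W_t,\mathbf z)/4$. Now apply (10) and the Cauchy–Schwarz inequality. ∎

Minimizing $\operatorname{tr}P$ in part 2 is a semidefinite program, similar to one used for linear embeddings in [8]. It supplies a valid input $m$ for Theorem 1 when none is known in advance.

The running times below are for rational inner products. They omit the factor $L^{O(1)}$.

1. *Lipschitz graphs.* Let $\mathbf a_i=(\mathbf x_i,\varphi(\mathbf x_i))$, where $\mathbf x_i\in\mathbb R^p$ and $\varphi$ is $K$-Lipschitz with values in a space of any dimension. Take $P$ to be $1+K^2$ times the projection onto the first $p$ coordinates. The split dimension is at most $13(1+K^2)p$. For fixed $K$, the randomized running time is $n^{O(kp\log(kp))}$.

2. *A kernel of infinite rank.* Let $\mathbf x_1,\dots,\mathbf x_n\in\mathbb Q^p$ be distinct and of norm at most $1/2$. Consider the kernel $1/(1-\mathbf x^T\mathbf x')$. Its feature vectors $\mathbf a_i=(1,\mathbf x_i,\mathbf x_i^{\otimes2},\dots)$ are linearly independent, so they span a space of dimension $n$. However,
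$$
\|\mathbf a_i-\mathbf a_l\|^2\le\sum_{t\ge1}t^24^{1-t}\|\mathbf x_i-\mathbf x_l\|^2\le3\|\mathbf x_i-\mathbf x_l\|^2.
$$
Take $P$ to be three times the projection onto the linear coordinates, compressed to the span of the data. The split dimension is at most $39p$. Kernel $k$-means for this kernel is therefore solved exactly in randomized time $n^{O(kp\log(kp))}$.

3. *Bounded doubling dimension.* For fixed $k$ and $\lambda$, part 3 gives randomized time $n^{O(\log n\log\log n)}$ and deterministic time $n^{O(\log^2n)}$. These bounds hold in every ambient dimension and for every aspect ratio.

## 5 Conclusion.

We have replaced the finite convergence guarantee for MSSC by an explicit bound whose exponent depends on the number of clusters and on a given upper bound for the split dimension. The ambient dimension does not enter the exponent. The key fact is that, near a global minimum, the misassigned points have so little total length that a small sample corrects their effect on the centroids. The same inequality gives an exponential improvement on $2^n$ for fixed $k$ and small integer data with one sufficiently wide projection.

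It remains open whether the factor $\log(km)$ can be removed, whether the first bound of Theorem 1 can be achieved deterministically, and whether $2^n$ can be beaten for $k\ge3$ on all inputs.
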